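# A Short Proof of Convergence for the Implicit Self-paced Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced learning (SPL) alternates between weighting the training samples and fitting a model to the weighted data. Ma, Liu and Meng stated that the cluster points of this process are critical points of an implicit robust objective. They derived this from a general theorem on majorization minimization (MM), by way of an extension of Zangwill's convergence theorem. We give a proof of a few lines: a non-critical point has a neighborhood that contains at most one iterate. The general MM theorem is false as printed, as a one-dimensional example shows. We prove it under a semicontinuity condition that the original proof uses without stating, and we drop two of its stated hypotheses. The two theorems on SPL, for exact steps and for steps with summable errors, follow at full strength with no added hypothesis.

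**Keywords.** Self-paced learning, majorization minimization, semicontinuity, convergence

## 1 Introduction

Self-paced learning (SPL) trains a model on easy samples first and admits harder ones gradually [1]. Meng, Zhao and Jiang [6] showed that its usual solver, the alternative optimization strategy (AOS), is a majorization minimization (MM) algorithm for an implicit objective. The loss in this objective resembles a non-convex regularized penalty (NCRP), which suggests why SPL tolerates outliers.

For this explanation to apply, the iterates must approach critical points of the implicit objective. Ma, Liu and Meng [5] address the question in three theorems. Their Theorem 1 concerns general MM algorithms, Theorem 2 specializes it to SPL, and Theorem 3 allows summable errors. The proofs rely on two extensions of Zangwill's theorem, on outer semicontinuity of set-valued maps, and on repeated extraction of subsequences.

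In this paper we replace that machinery by one observation. Let $G$ be the objective and let $m(z)$ be the optimal value of the surrogate built at $z$. For any level $c$, an MM sequence visits the set
$$\{z:\ m(z)<c<G(z)\}$$
at most once, because after a visit the objective stays below $c$.

Theorem 1 of [5] cannot be proved exactly as printed, since Example 1 below refutes it. We prove it with the missing hypothesis supplied, and show that this hypothesis is also necessary for continuous objectives with convex tangent surrogates. It always holds in the SPL setting of [5], so Theorems 2 and 3 there are obtained in full.

Section 2 fixes the notation. Section 3 states the results and compares the argument with earlier ones. The appendices prove Theorems 1 and 3. The proofs of the three theorems use no external result.

## 2 Related work

This section recalls the two objectives and the link between them, following [5, 6].

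### 2.1 The SPL objective

For data $\{(x_i,y_i)\}_{i=1}^N$, a model $g(\cdot,w)$ with $w\in\mathbb R^D$, and a loss $L$, put $l_i(w)=L(y_i,g(x_i,w))$. Let $\phi_\lambda:\mathbb R^D\to(-\infty,+\infty]$ be a regularizer that is finite somewhere. The **self-paced objective** is
$$E(w,v;\lambda)=\phi_\lambda(w)+\sum_{i=1}^N\big[v_i\,l_i(w)+f_\lambda(v_i)\big],\qquad v\in[0,1]^N,$$
where the pace $\lambda$ is fixed and the convex function $f_\lambda$ is the **SP-regularizer**. Of the conditions imposed on $f_\lambda$ in [5], we need only that
$$v_\lambda^*(l)=\arg\min_{v\in[0,1]}\{vl+f_\lambda(v)\}$$
is single-valued and non-increasing in $l$.

Starting from $w^0$, the AOS algorithm computes, for $k\ge1$,
$$v_i^{k}=v_\lambda^*(l_i(w^{k-1})),\qquad w^{k}\in\arg\min_w E(w,v^{k};\lambda).$$

### 2.2 The implicit NCRP objective

The **implicit objective** is
$$G_\lambda(w)=\phi_\lambda(w)+\sum_{i=1}^N F_\lambda(l_i(w)),\qquad F_\lambda(l)=\int_0^l v_\lambda^*(\tau)\,d\tau .$$
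Monotonicity of $v_\lambda^*$ gives $F_\lambda(t)\le F_\lambda(s)+v_\lambda^*(s)(t-s)$ for all $s,t$. Hence the function
$$U(w|z)=\phi_\lambda(w)+\sum_{i=1}^N\Big[F_\lambda(l_i(z))+v_\lambda^*(l_i(z))\big(l_i(w)-l_i(z)\big)\Big]\tag{1}$$
satisfies $G_\lambda(w)\le U(w|z)$ and $U(z|z)=G_\lambda(z)$. Comparing the terms that depend on $w$, we also find
$$E(w,v^{k+1};\lambda)=U(w|w^k)+C_k\tag{2}$$
with a finite constant $C_k$. An AOS step is therefore a minimization of $U(\cdot|w^k)$. This is the equivalence found in [6].

## 3 The main convergence result

The classical convergence theory of EM and MM algorithms [11, 10] rests on Zangwill's theorem [12]; see [2] for a survey. The simplest earlier proof we know is that of Razaviyayn, Hong and Luo [8, Theorem 1], which already avoids Zangwill's theorem. They establish descent, extract a convergent subsequence, connect its consecutive terms by a chain of inequalities, and pass to the limit in both arguments of the surrogate. They assume exact steps and a jointly continuous surrogate, so their theorem does not cover a discontinuous $\phi_\lambda$.

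We keep their descent inequality and their intermediate goal, namely that a cluster point minimizes its own surrogate. A single neighborhood then replaces the subsequence, the chain along it and the passage to the limit. The idea of excluding a cluster point through descent on a neighborhood goes back to Polak's algorithm models [7]. The optimal value function $m$ has also been used before, for instance by Lewis and Tian [3, Section 7].

A function $f$ is **lower semi-continuous** (**lsc**) if every set $\{f\le c\}$ is closed. It is **upper semi-continuous** (**usc**) **at** $x$ if $f(x)<c$ implies $f<c$ on a neighborhood of $x$. If $f(x)$ is finite, a vector $p$ is a **regular subgradient** of $f$ at $x$ when
$$f(y)\ge f(x)+\langle p,y-x\rangle+o(|y-x|).$$
The only property of the **subdifferential** $\partial f(x)$ needed in the proofs is that, by definition, it contains all regular subgradients [9, Definition 8.3]. A point $x$ is **critical** if $0\in\partial f(x)$. In particular, a minimizer with finite value is critical (Fermat's rule).

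A **surrogate** of $G:\mathbb R^D\to(-\infty,+\infty]$ is a function $U$ with $G(w)\le U(w|z)$ and $U(z|z)=G(z)$ for all $w,z$. We write $\partial U(w|z)$ for its subdifferential in $w$. Its **optimal value** is
$$m(z)=\inf_w U(w|z)\le G(z).$$
An **MM sequence** is a sequence satisfying
$$U(w^{k+1}|w^k)=m(w^k)<\infty,\qquad k\ge0 .$$
Excluding the value $-\infty$ for $G$, and subproblems that are identically $+\infty$, is implicit in [5], since subgradients exist only where a function is finite.

**Theorem 1.** *Let $G$ be lsc, let $U$ be a surrogate of $G$, and let $\bar w$ be a cluster point of an MM sequence with arbitrary initial point. Assume that $m$ is usc at $\bar w$, which holds whenever $z\mapsto U(w|z)$ is usc at $\bar w$ for each $w$. Then $G(\bar w)$ is finite and $\bar w$ minimizes $U(\cdot|\bar w)$. Consequently, if*
$$\partial U(\bar w|\bar w)\subset\partial G(\bar w),$$
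*then $\bar w$ is a critical point of $G$.*

The proof is in Appendix A.

Theorem 1 of [5] claims that every cluster point is critical when $G$ is lsc and level-bounded, $U$ is jointly lsc, and $\partial U(w|w)\subset\partial G(w)$ for all $w$. We need neither level-boundedness nor lower semicontinuity of $U$.

Upper semicontinuity is not among the hypotheses in [5], but the proof there uses it. In verifying "Condition 2", it infers $\liminf_k U(w|w^k)=U(w|w^*)$ from $w^k\to w^*$. For arbitrary convergent sequences, this inference amounts to continuity of $U(w|\cdot)$, which implies our hypothesis. Without such a hypothesis the statement fails.

**Example 1.** On $\mathbb R$, let
$$G(w)=w^2,\qquad U(w|z)=w^2+a(z)(w-z)^2,\qquad a(z)=\begin{cases}\dfrac{z+1}{z-1},&z>1,\\[1ex]0,&z\le1.\end{cases}$$
The objective is smooth and has bounded level sets, $U$ is a surrogate, and $\partial U(z|z)=\{2z\}=\partial G(z)$. The function $U$ is continuous off the line $z=1$, and on that line it equals its continuous minorant $w^2$, so it is jointly lsc. Thus all the hypotheses of [5, Theorem 1] hold.

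For $z>1$, the unique minimizer of $U(\cdot|z)$ is $a(z)z/(1+a(z))=(z+1)/2$. Starting from $w^0=2$ we get $w^k=1+2^{-k}\to1$, although $G'(1)=2$.

**Remark 1.** The condition on $m$ is necessary in a natural class of problems. Suppose that $G$ is continuous at $\bar w$, that $U(\cdot|\bar w)$ is convex, and that $\partial U(\bar w|\bar w)=\partial G(\bar w)$. If $\bar w$ is critical for $G$, then it minimizes $U(\cdot|\bar w)$ by convexity, and so
$$\limsup_{z\to\bar w}m(z)\le\lim_{z\to\bar w}G(z)=G(\bar w)=m(\bar w).$$
In this class, a cluster point is critical if and only if $m$ is usc there.

For SPL the condition is automatic. The next result contains [5, Theorem 2], which assumes continuously differentiable losses and imposes the last two hypotheses throughout.

**Theorem 2.** *In the setting of Section 2, let each $l_i$ be differentiable, let $v_\lambda^*$ be continuous, and let $\phi_\lambda$ be lsc. Then, for any $w^0$, every cluster point of an AOS sequence $\{w^k\}$ is a critical point of $G_\lambda$. If in addition $L$ is bounded below and $\phi_\lambda$ is coercive (that is, $\phi_\lambda(w)\to\infty$ as $|w|\to\infty$), then the sequence is bounded, so cluster points exist.*

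*Proof.* The function $G_\lambda$ is lsc, being $\phi_\lambda$ plus a continuous function. The sum in (1) is continuous in $z$, so each $U(w|\cdot)$ is usc. Since $\phi_\lambda$ is finite somewhere, $m<\infty$, and (2) shows that $\{w^k\}$ is an MM sequence. By Theorem 1, a cluster point $\bar w$ minimizes $U(\cdot|\bar w)$, with finite value $G_\lambda(\bar w)$.

Since $F_\lambda'=v_\lambda^*$, the sum $\sum_iF_\lambda(l_i(w))$ and the sum in (1) with $z=\bar w$ have the same value and the same gradient at $w=\bar w$. Therefore
$$G_\lambda(w)=U(w|\bar w)+o(|w-\bar w|)\ge G_\lambda(\bar w)+o(|w-\bar w|).\tag{3}$$
So $0$ is a regular subgradient of $G_\lambda$ at $\bar w$, and $\bar w$ is critical.

Under the additional hypotheses, $G_\lambda\ge\phi_\lambda+NF_\lambda(\inf L)$ because $F_\lambda$ is non-decreasing, so $G_\lambda$ is coercive. By (A1) below, $G_\lambda(w^n)\le m(w^0)<\infty$ for $n\ge1$. Hence the sequence is bounded. $\square$

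In practice the subproblem in $w$ is solved only approximately. The conclusion survives if the errors are summable, and the following statement contains [5, Theorem 3].

**Theorem 3.** *Theorem 2 remains true for any sequence satisfying $v_i^k=v_\lambda^*(l_i(w^{k-1}))$ and*
$$E(w^k,v^k;\lambda)\le\inf_wE(w,v^k;\lambda)+\epsilon_k,\qquad k\ge1,$$
*where $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$.*

The proof, in Appendix B, uses two levels in place of the single level $c$.

## 4 Conclusion

Cluster points of SPL are critical for the implicit objective because every other point has a neighborhood that the iterates eventually leave for good. The argument needs no compactness, set-valued maps or subdifferential calculus. For general MM algorithms, it uses only lower semicontinuity of the objective and upper semicontinuity of the optimal surrogate value. The latter cannot be replaced by lower semicontinuity of the surrogate.

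## Appendix A. Proof of Theorem 1

Since $G(w^{k+1})\le U(w^{k+1}|w^k)=m(w^k)\le G(w^k)$, we have
$$G(w^n)\le m(w^k)\qquad\text{for all }n>k.\tag{A1}$$

Suppose that $m(\bar w)<c<G(\bar w)$ for some real $c$. As $m$ is usc at $\bar w$ and $G$ is lsc, the set
$$V=\{z:\ m(z)<c<G(z)\}$$
is a neighborhood of $\bar w$. By (A1), $w^k\in V$ for at most one $k$. This is impossible because $\bar w$ is a cluster point.

Hence $m(\bar w)=G(\bar w)=U(\bar w|\bar w)$, so $\bar w$ minimizes $U(\cdot|\bar w)$. The value is finite, because the closed set $\{G\le m(w^0)\}$ contains $w^1,w^2,\dots$ and therefore $\bar w$. Fermat's rule gives $0\in\partial U(\bar w|\bar w)$, and the assumed inclusion gives $0\in\partial G(\bar w)$.

Finally, the sufficient condition in the statement does make $m$ usc at $\bar w$. If $m(\bar w)<c$, choose $w$ with $U(w|\bar w)<c$. Then $m(z)\le U(w|z)<c$ for all $z$ near $\bar w$. $\square$

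## Appendix B. Proof of Theorem 3

We first allow errors in Theorem 1. As in [5], they are controlled by the tail sums $r_k=\sum_{j>k}\epsilon_j$, which tend to $0$.

**Lemma 1.** *Theorem 1 remains true for any sequence satisfying*
$$U(w^{k+1}|w^k)\le m(w^k)+\epsilon_{k+1}<\infty,\qquad k\ge0,$$
*where $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$.*

*Proof.* Now $G(w^{k+1})\le m(w^k)+\epsilon_{k+1}\le G(w^k)+\epsilon_{k+1}$, so
$$G(w^n)\le m(w^k)+r_k\qquad\text{for all }n>k.\tag{B1}$$

Suppose that $m(\bar w)<b<c<G(\bar w)$ for some reals $b,c$. Then $V=\{z:\ m(z)<b,\ G(z)>c\}$ is a neighborhood of $\bar w$, so it contains some $w^k$ with $k$ large enough that $r_k\le c-b$. By (B1), $G(w^n)<c$ for all $n>k$. Thus no later iterate lies in $V$, which is impossible because $\bar w$ is a cluster point.

Hence $m(\bar w)=G(\bar w)=U(\bar w|\bar w)$. By (B1) and lower semicontinuity, this value is at most $m(w^0)+r_0<\infty$. Fermat's rule again gives $0\in\partial U(\bar w|\bar w)$. $\square$

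*Proof of Theorem 3.* As shown in the proof of Theorem 2, $G_\lambda$ is lsc, each $U(w|\cdot)$ is usc, and $m<\infty$. By (2), the sequence satisfies the inequality in Lemma 1. So every cluster point $\bar w$ minimizes $U(\cdot|\bar w)$ with finite value, and (3) shows that it is a critical point of $G_\lambda$. If $L$ is bounded below and $\phi_\lambda$ is coercive, then $G_\lambda$ is coercive as before, and (B1) with $k=0$ shows that the sequence is bounded. $\square$
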